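# RIVAL DECOMPOSITIONS OF COVARIANCE MATRICES AND THE RELATION BETWEEN MINIMUM RANK AND MINIMUM TRACE

Claude

*Autonomous unpublished manuscript*

Let an $n\times n$ covariance matrix be the sum of a Gramian matrix $L$ of rank $r$ and a diagonal matrix $D^*$. A second such decomposition is called a rival if one of its unique variances exceeds the corresponding entry of $D^*$. For every column space and every $s$, we find the exact dimension of the set of matrices $L$ with that column space which have a rival of rank at most $s$. When the principal minors of order $r$ are nonzero, rivals are known to have rank at least $n-r$. We show that, for almost every $L$ with such a column space, their rank is also at least the Ledermann bound. For almost every column space the larger of these two bounds is sharp. We then list the ranks that minimum trace factor analysis produces on sets of $L$ of positive measure. Finally, for almost every $L$, we prove a Lipschitz estimate for approximate decompositions with nonnegative unique variances and rank below the larger bound.

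Key words: factor analysis, minimum rank, minimum trace, identification, overfactoring, Ledermann bound.

## Introduction

Factor analysis splits an $n\times n$ covariance matrix into a common and a unique part,

$$\Sigma=L+D^*, \tag{1}$$

where $L$ is Gramian (positive semidefinite) of rank $r\ge1$ and $D^*$ is diagonal. The column space $U$ of $L$ will be called the factor space. A diagonal matrix $D$ is a *solution* if $\Sigma-D$ is Gramian, and the rank of $\Sigma-D$ is the *rank of the solution*. Minimum rank factor analysis (MRFA) seeks a solution of least rank. Minimum trace factor analysis (MTFA) minimizes the trace of $\Sigma-D$, and its constrained form (CMTFA) also requires $D$ to be Gramian.

Solutions with $d\le d^*$ always exist, since unique variance can be moved into the common part. Every other solution will be called a *rival* of $D^*$. A solution that improves on $D^*$, in rank or in trace, is necessarily a rival.

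Della Riccia and Shapiro [1982, Theorem 5] proved that a solution of rank $r_2$ satisfies $d\le d^*$ and $r\le r_2$ under two conditions:

(a) $r+r_2<n$;

(b) all principal minors of $L$ of order $r$ are nonzero.

In other words, (b) excludes rivals of rank less than $n-r$. A related condition on a loading matrix was given by Tumura and Sato [1980]. Suppose that two disjoint submatrices of rank $r$ remain after any $s-r+1$ rows are deleted, where $s\ge r$. Then a solution of rank at most $s$ can only add factors that load on single variables [see also Frühwirth-Schnatter, Hosszejni & Lopes, 2023]. The case $s=r$ is the condition of Anderson and Rubin [1956]. All these results require $r+s<n$.

Larger ranks have been treated for generic loadings, in terms of the bound of Ledermann [1937],

$$\varphi(n)=\tfrac12\left(2n+1-\sqrt{8n+1}\right). \tag{2}$$

Shapiro [1982] showed that almost no covariance matrix has a solution of rank less than $\varphi(n)$. Bekker and ten Berge [1997] proved that, for generic loadings and $r<\varphi(n)$, the matrix $D^*$ is the only solution of rank at most $r$. Recently Drton et al. [2025] computed the learning coefficient of the $s$-factor model at generic $r$-factor covariance matrices for $r\le s\le\varphi(n)$. These are the works closest to our results on generic factor spaces, where $\varphi(n)$ appears through the same count of parameters.

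Whether MTFA returns $D^*$ depends only on $U$ [Saunderson, Chandrasekaran, Parrilo & Willsky, 2012]. For a uniformly random $U$ the transition has recently been located at $n\sim(n-r)^2/4$ [Misiakiewicz & Wen, 2026; de la Cerda, Potechin, Tulsiani & Xu, 2026; Koehler & Sohn, 2026]. Our question about MTFA is a different one, namely what rank it returns when it misses $D^*$.

The main result, Theorem 2, assumes neither (a) nor (b), and it allows any factor space $U$. For each $s$ it gives the exact codimension of the set of matrices $L$ with factor space $U$ that have a rival of rank at most $s$. It therefore decides whether the conclusion $d\le d^*$ holds for every such $L$, holds for almost every such $L$, or fails on an open set. In particular, for each $U$ satisfying (b) and almost every $L$ with that factor space, (a) can be replaced by

$$r_2<\max\{n-r,\ \varphi(n)\}. \tag{3}$$

For almost every $U$ no larger range is possible. With $n=100$ and $r=45$, for example, (a) covers $r_2\le54$, whereas (3) covers $r_2\le86$. The last two theorems concern the rank of the MTFA solution and the effect of errors in $\Sigma$. The facts from semialgebraic geometry that we need are collected in the next section.

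We use the following notation. The transpose is denoted by $t$. The diagonals of diagonal matrices $D,\Delta,\Theta$ are the vectors $d,\delta,\theta$. We write $N(A)$ for the null space of $A$, and $\nu_+(A),\nu_-(A),\nu_0(A)$ for the numbers of positive, negative and zero eigenvalues of a symmetric $A$. The space of symmetric $k\times k$ matrices is $\mathcal S_k$. For an index set $I$, $R^I$ is the space of vectors in $R^n$ that vanish outside $I$, and $U_I=U\cap R^I$. The support of a subspace $Z$ is the smallest $I$ with $Z\subset R^I$. The span of the coordinatewise products of pairs of vectors of $Z$ is $Z\circ Z$.

Let the columns of the $n\times r$ matrix $\Lambda$ be a basis of $U$. The Gramian matrices with column space $U$ form the set

$$\mathcal G(U)=\{\Lambda\Phi\Lambda^t:\ \Phi\text{ positive definite}\}.$$

Measure and dimension in $\mathcal G(U)$ refer to the factor covariance matrix $\Phi$, and "almost every $U$" refers to Lebesgue measure on $\Lambda$. The manifold of all Gramian matrices of rank $r$ is $\mathcal G_r$. By Fubini's theorem, a semialgebraic property holds almost everywhere in $\mathcal G_r$ if it holds almost everywhere in $\mathcal G(U)$ for almost every $U$.

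## Semialgebraic Geometry

A set is semialgebraic if it is a finite union of sets defined by finitely many polynomial equations and inequalities. Polynomial images of such a set, in particular its projections, are semialgebraic and have no greater dimension. A semialgebraic set is a finite union of smooth manifolds, and its dimension is the largest of their dimensions. Hence it has interior points if its codimension is zero, and has measure zero otherwise [Bochnak, Coste & Roy, 1998, Chapter 2].

For a smooth map into $R^k$, the *corank* at a point is $k$ minus the rank of the differential. We shall use the following standard result.

*Theorem 1.* Let $f$ be a polynomial map from a smooth semialgebraic manifold into $R^k$.

(i) The values of $f$ at the points of corank at least $\kappa$ form a semialgebraic set of codimension at least $\kappa$.

(ii) If the corank at $p$ equals $\kappa$, then the image of each neighborhood of $p$ contains a manifold of codimension $\kappa$.

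Part (i) is a form of Sard's theorem. If it failed, the projection of these values on some $k-\kappa+1$ coordinates would have interior points, all of them critical values of the composite map. Part (ii) follows by restricting $f$ to a submanifold of dimension $k-\kappa$ through $p$ on which it is an immersion. The use of such dimension counts for reduced ranks goes back to Shapiro [1982].

We also recall that the matrices of nullity $z$ in $\mathcal S_h$ form a smooth manifold $\mathcal M_{h,z}$ of codimension $z(z+1)/2$. If the columns of $Y$ are a basis of $N(M)$, its tangent space at $M$ is

$$\{H\in\mathcal S_h:\ Y^tHY=0\}. \tag{4}$$

## Necessary and Sufficient Conditions for the Existence of Rivals

Put $\Delta=D^*-D$, so that $\Sigma-D=L+\Delta$. Then $D$ is a rival exactly when $L+\Delta$ is Gramian and $\delta$ has a negative coordinate. This depends on $L$ alone, and we shall also call $\Delta$ a rival of $L$. Define

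$$E_s(U)=\{L\in\mathcal G(U):\ L\text{ has a rival of rank at most }s\}.$$

This set is semialgebraic. With a nonzero subspace $Z\subset U$ of dimension $z$ and support $I$ we associate two integers,

$$\rho(Z)=r+|I|-\dim U_I-z,\qquad \operatorname{def}(Z)=\frac{z(z+1)}2-\dim(Z\circ Z). \tag{5}$$

The *defect* $\operatorname{def}(Z)$ is the number of independent linear relations among the products of pairs of basis vectors of $Z$. It is nonnegative, and it is zero when $Z$ is a line. Coordinatewise products also occur in the theory of local identification [Anderson & Rubin, 1956; Shapiro, 1985], where they are formed from vectors orthogonal to $U$.

If $J\subset I$, then $\dim U_I-\dim U_J\le|I|-|J|$. Therefore, for any index set $I$,

$$\rho(Z)\le r+|I|-\dim U_I-\dim Z\qquad\text{whenever }0\ne Z\subset U_I. \tag{6}$$

For each $I$ put $h=\dim U_I$, and fix an $r\times h$ matrix $B$ such that the columns of $W=\Lambda B$ are a basis of $U_I$. The rows of $W$ outside $I$ are zero. The first lemma applies the classical method of counting the inertia of a bordered matrix in two ways [Haynsworth, 1968; Chabrillac & Crouzeix, 1984].

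*Lemma 1.* Let $L=\Lambda\Phi\Lambda^t\in\mathcal G(U)$ and $I=\{i:\delta_i\ne0\}$. Put $\theta_i=1/\delta_i$ for $i\in I$ and $\theta_i=0$ otherwise, and let

$$M=B^t\Phi^{-1}B+W^t\Theta W. \tag{7}$$

Then

$$\operatorname{rank}(L+\Delta)=r+|I|-h-\nu_0(M), \tag{8}$$

$$\nu_-(L+\Delta)=\nu_-(\Delta)-\nu_-(M)-\nu_0(M). \tag{9}$$

If $h=0$, the terms involving $M$ are zero.

*Proof.* Consider on $R^n\times R^r$ the quadratic form

$$q(x,y)=x^t\Delta x+2x^t\Lambda y-y^t\Phi^{-1}y.$$

Completing the square in $y$ gives

$$q=x^t(L+\Delta)x-(y-\Phi\Lambda^tx)^t\Phi^{-1}(y-\Phi\Lambda^tx).$$

Thus $q$ has $\nu_+(L+\Delta)$ positive and $\nu_-(L+\Delta)+r$ negative squares. Completing instead the squares in $x_i$, $i\in I$, gives

$$q=\sum_{i\in I}\delta_i\,[x_i+\theta_i(\Lambda y)_i]^2+2\sum_{i\notin I}x_i(\Lambda y)_i-y^t(\Phi^{-1}+\Lambda^t\Theta\Lambda)y.$$

Write $y=Ba+B'b$, where $(B,B')$ is nonsingular and $b\in R^{r-h}$. The rows of $\Lambda B$ outside $I$ vanish, and the rows of $\Lambda B'$ outside $I$ form a matrix of full column rank. The second term is therefore $2\xi^tb$, where $\xi$ consists of $r-h$ independent linear forms in the $x_i$, $i\notin I$. The third term is $-a^tMa+2l^tb$, where $l$ is linear in $(a,b)$. Their sum is $2(\xi+l)^tb-a^tMa$.

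It follows that $q$ has $\nu_+(\Delta)+r-h+\nu_-(M)$ positive squares and $\nu_-(\Delta)+r-h+\nu_+(M)$ negative squares. Comparing the two counts, and using $\nu_+(M)+\nu_-(M)+\nu_0(M)=h$, we obtain (8) and (9). □

*Lemma 2.* For $1\le z\le h$ define $\psi:\mathcal M_{h,z}\times R^n\to\mathcal S_h$ by

$$\psi(M,\theta)=M-W^t\Theta W.$$

The corank of $\psi$ at $(M,\theta)$ is $\operatorname{def}(Z)$, where $Z=W\,N(M)$.

*Proof.* Let the columns of $Y$ be a basis of $N(M)$, and let $p_1^t,\dots,p_n^t$ be the rows of $WY$. The map $H\mapsto Y^tHY$ is onto $\mathcal S_z$, and its kernel is the tangent space (4). It sends $\partial\psi/\partial\theta_i$ to $-p_ip_i^t$. The corank is therefore the codimension in $\mathcal S_z$ of the span of the matrices $p_ip_i^t$.

The dimension of this span is the row rank of the array with entries $p_{ij}p_{ik}$, whose rows are indexed by $i$ and whose columns are indexed by the pairs $j\le k$. The column rank of the same array is $\dim(Z\circ Z)$. □

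*Theorem 2* (*necessary and sufficient conditions*). Let $U$ be any subspace of $R^n$ of dimension $r\ge1$, and let $s$ be an integer. The set $E_s(U)$ is nonempty if and only if some nonzero subspace $Z\subset U$ has $\rho(Z)\le s$. In that case its codimension in $\mathcal G(U)$ is

$$\operatorname{codim}E_s(U)=\min\{\operatorname{def}(Z):\ 0\ne Z\subset U,\ \rho(Z)\le s\}. \tag{10}$$

Moreover, for each nonzero $Z\subset U$ there is a manifold of codimension $\operatorname{def}(Z)$ in $\mathcal G(U)$ all of whose members have a rival of rank exactly $\rho(Z)$.

*Proof.* Inversion is a semialgebraic diffeomorphism of the cone of positive definite matrices, so codimensions may be computed in terms of $\Phi^{-1}$.

Suppose first that $L$ has a rival $\Delta$ of rank at most $s$, and form $I$ and $M$ as in Lemma 1. By (9),

$$\nu_-(M)+\nu_0(M)=\nu_-(\Delta)\ge1,$$

so that $h\ge1$. If $M$ is nonsingular, (6) and (8) show that every line $Z\subset U_I$ has $\rho(Z)<s$. If $M$ is singular, they show that $Z=W\,N(M)$ has $\rho(Z)\le s$. This proves the necessity of the condition.

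Let $\kappa$ be the right side of (10). We claim that the codimension is at least $\kappa$, and we may assume $\kappa>0$. Since lines have defect zero, $M$ is then singular for every rival of rank at most $s$, and $\operatorname{def}(W\,N(M))\ge\kappa$. By (7) and Lemma 2, the matrix $B^t\Phi^{-1}B$ is a value of $\psi$ at a point of corank at least $\kappa$. These values have codimension at least $\kappa$ in $\mathcal S_h$ by Theorem 1(i). The linear map $\Omega\mapsto B^t\Omega B$ is onto $\mathcal S_h$, so their inverse image has codimension at least $\kappa$ in $\mathcal S_r$. There are only finitely many choices of $I$ and $z=\nu_0(M)$, and the claim follows.

It remains to prove the last assertion, which gives both sufficiency and the reverse inequality in (10). Let $Z$ have dimension $z$ and support $I$. Choose an $h\times z$ matrix $Y$ such that the columns of $WY$ are a basis of $Z$. Choose also a set $J\subset I$ of $z$ indices for which the corresponding rows of $WY$ are independent. Let $M_0\in\mathcal S_h$ be Gramian, with null space equal to the column space of $Y$. If $w_i^t$ denotes the $i$th row of $W$, then

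$$M_0+\sum_{i\in J}w_iw_i^t$$

is positive definite. Indeed, a vector in its null space has the form $Ya$, and the choice of $J$ forces $a=0$.

Put $\theta_i^0=-1$ for $i\in J$ and $\theta_i^0=\tau$ otherwise, with $\tau>0$ so small that $\psi(M_0,\theta^0)$ is positive definite. Take a neighborhood of $(M_0,\theta^0)$ in $\mathcal M_{h,z}\times R^n$ in which $M$ is Gramian, $\psi(M,\theta)$ is positive definite, and each $\theta_i$ keeps its sign and stays away from zero. By Lemma 2 and Theorem 1(ii), the image of this neighborhood contains a manifold $\mathcal V$ of codimension $\operatorname{def}(Z)$ in $\mathcal S_h$.

A positive definite form on a subspace extends to one on the whole space. Hence the positive definite matrices $\Phi^{-1}$ with $B^t\Phi^{-1}B\in\mathcal V$ form a nonempty manifold of codimension $\operatorname{def}(Z)$ in $\mathcal S_r$. For such a matrix write $B^t\Phi^{-1}B=\psi(M,\theta)$, with $(M,\theta)$ in the chosen neighborhood. Put $\delta_i=1/\theta_i$ for $i\in I$ and $\delta_i=0$ otherwise. Since the rows of $W$ outside $I$ vanish, $M$ is the matrix (7), and

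$$\nu_-(\Delta)=z,\qquad\nu_-(M)=0,\qquad\nu_0(M)=z.$$

By (9), $L+\Delta$ is Gramian, and by (8) its rank is $\rho(Z)$. As $z\ge1$, $\Delta$ is a rival. □

*Remark 1.* We have not required $D$ to be Gramian. If $D^*$ is a fixed positive definite diagonal matrix, Theorem 2 remains true with this requirement. The requirement can only remove rivals. On the other hand, the matrices $\Delta$ constructed in the proof form a bounded set. Replacing $(L,\Delta)$ by $(\alpha L,\alpha\Delta)$, with one small $\alpha>0$, makes all the matrices $D^*-\alpha\Delta$ positive definite.

Now define

$$s_0(U)=\min\{\rho(Z):0\ne Z\subset U\},\qquad s_1(U)=\min\{\rho(Z):0\ne Z\subset U,\ \operatorname{def}(Z)=0\}.$$

Theorem 2 immediately gives:

*Corollary 1.* For every $L\in\mathcal G(U)$ all rivals have rank at least $s_0(U)$, and this rank is attained for some $L$. For almost every $L\in\mathcal G(U)$ all rivals have rank at least $s_1(U)$, and this rank is attained on a nonempty open subset of $\mathcal G(U)$.

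*Remark 2.* By (5) and (6),

$$s_0(U)=r+\min\{|I|-2\dim U_I:\ U_I\ne0\}.$$

A theorem of Edmonds [1965] states that a finite family of vectors in $R^r$ contains two disjoint bases if and only if each subfamily of rank $k$ leaves at least $2(r-k)$ vectors outside it. The rows of $\Lambda$ outside $I$ have rank $r-\dim U_I$. It follows that, for $r\le s<n$, the inequality $s<s_0(U)$ is equivalent to the condition of Tumura and Sato. Thus their condition cannot be weakened if the conclusion is to hold for every $\Phi$.

If a solution is not a rival, then $\Delta$ is Gramian and the column space of $L+\Delta$ is $U+R^I$. Hence

$$\operatorname{rank}(L+\Delta)=r+|I|-\dim U_I,\qquad I=\{i:\delta_i>0\}. \tag{11}$$

*Corollary 2.* The matrix $D^*$ is the unique MRFA solution for almost every $L\in\mathcal G(U)$ if and only if

$$|I|>\dim Z+\dim U_I$$

for every nonzero $Z\subset U$ of defect zero, where $I$ is the support of $Z$.

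*Proof.* The condition says that $s_1(U)>r$. By Corollary 1 it is necessary, and it excludes rivals of rank at most $r$ for almost every $L$. It also implies that $U$ contains no coordinate axis, since an axis would violate the inequality. By (11), every other solution $D\ne D^*$ then has rank greater than $r$. □

We now specialize to condition (b). It says that any $r$ rows of $\Lambda$ are independent. It therefore depends only on $U$, holds for almost every $U$, and gives

$$\dim U_I=\max\{0,\ |I|+r-n\}\qquad\text{for all }I. \tag{12}$$

Note also that, for $c=n-s\ge1$, the inequality $s<\varphi(n)$ is equivalent to $c(c+1)/2>n$.

*Theorem 3.* Let $U$ satisfy (b), let $0\le s\le n-1$, and put $c=n-s$.

(i) If $c>r$, then $E_s(U)$ is empty. If $c\le r$, it is nonempty and

$$\operatorname{codim}E_s(U)\ge\max\{0,\ c(c+1)/2-n\}, \tag{13}$$

with equality for almost every $U$.

(ii) For almost every $L\in\mathcal G(U)$, each solution whose rank $r_2$ satisfies (3) has $d\le d^*$ and $r\le r_2$. The vectors $d$ and $d^*$ differ in exactly $r_2-r$ coordinates.

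(iii) If $s\ge\max\{n-r,\varphi(n)\}$, then for almost every $U$ the matrices having a rival of rank exactly $s$ contain a nonempty open subset of $\mathcal G(U)$.

*Proof.* By (5) and (12), $\rho(Z)=n-\dim Z$ for every nonzero $Z\subset U$. Thus $\rho(Z)\le s$ means $\dim Z\ge c$, which is possible exactly when $c\le r$. Since $\dim(Z\circ Z)\le n$, inequality (13) follows from (10).

Let $Z$ be spanned by the first $c$ columns of $\Lambda$. The matrices $pp^t$, $p\in R^c$, span $\mathcal S_c$. The array in the proof of Lemma 2 therefore has rank $\min\{n,c(c+1)/2\}$ for some choice of the rows of these columns. One of its minors of that order is then a nonzero polynomial, so the same rank is attained for almost every $\Lambda$. This gives equality in (13). Under the hypothesis of (iii) it gives $\operatorname{def}(Z)=0$, and (iii) follows from the last assertion of Theorem 2.

By (i), almost every $L\in\mathcal G(U)$ has no rival with rank in the range (3). For any other solution of rank $r_2<n$, (11) and (12) give $r_2=r+|I|$. This proves (ii). □

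*Remark 3.* The first sentence of (i), together with (11), is the theorem of Della Riccia and Shapiro. The case $r_2\le r<\varphi(n)$ of (ii) gives the theorem of Bekker and ten Berge, now for each individual factor space satisfying (b). For $r=n$ we recover the bound of Shapiro [1982]. For $n=5$, $r=3$ and $s=2$, the codimension in (13) is one, in agreement with the single pentad constraint on two-factor models [Drton, Sturmfels & Sullivant, 2007].

*Remark 4.* For special factor spaces the range exceeds (3). Let $U$ consist of the values of the polynomials of degree less than $r$ at $n\ge r$ distinct points, as in a growth curve model. Then (b) holds, and $\dim(Z\circ Z)\le2r-1$ for all $Z\subset U$. A subspace of defect zero therefore has dimension less than $2\sqrt r$. Consequently, for almost every $\Phi$, all rivals have rank greater than $n-2\sqrt r$. For $n=100$ and $r=20$, condition (a) covers $r_2\le79$ and (3) covers $r_2\le86$, while for this factor space the conclusion holds for $r_2\le91$.

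## Relation Between MTFA and MRFA

In our notation MTFA minimizes $\sum\delta_i$ subject to $L+\Delta$ being Gramian. We use the following result of Della Riccia and Shapiro [1982, Theorems 3 and 4 and Remark 1], stated for unit weights.

*Theorem 4.* The MTFA problem has exactly one solution. A solution $\Delta$ is the MTFA solution if and only if there is a Gramian matrix $C$ with unit diagonal such that $(L+\Delta)C=0$.

The next theorem shows that, apart from a null set, MTFA either returns $D^*$ or returns a solution of large rank.

*Theorem 5.* Let $1\le r\le n-1$.

(i) For any $U$ of dimension $r$ and almost every $L\in\mathcal G(U)$, the MTFA solution either equals $D^*$ or has rank at least $s_1(U)$. The same holds for CMTFA when $D^*$ is Gramian. Under (b), $s_1(U)\ge\max\{n-r,\varphi(n)\}$.

(ii) The MTFA solution has rank $s$ on a subset of $\mathcal G_r$ of positive measure if and only if

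$$s=r\qquad\text{or}\qquad\max\{n-r,\varphi(n)\}\le s\le n-1. \tag{14}$$

*Proof.* If $d\le d^*$ and $d\ne d^*$, then $D^*$ gives a smaller trace than $D$. An optimal solution different from $D^*$ is therefore a rival, and (i) follows from Corollary 1 and Theorem 3. The MTFA solution has rank less than $n$ by Theorem 4, so (14) is necessary in (ii).

Suppose that $s$ lies in the second range of (14), and put $c=n-s$. Then $1\le c\le r$ and $c(c+1)/2\le n$. As in the proof of Theorem 3, choose $U$ satisfying (b) and a subspace $Z\subset U$ of dimension $c$, defect zero and full support. Apply the construction of Theorem 2 with $B$ the identity matrix and $\Phi^{-1}=\psi(M_0,\theta^0)$. It gives $L\in\mathcal G_r$ and a rival $\Delta=(\Theta^0)^{-1}$ of rank $n-c$. The identity

$$(L+\Delta)\Theta^0\Lambda=\Lambda\Phi M_0$$

shows that $N(L+\Delta)=\Theta^0Z$. Let the columns of $X$ be a basis of this space. The rows $x_i^t$ of $X$ are nonzero, and the matrices $x_ix_i^t$ span $\mathcal S_c$ because $Z$ has defect zero.

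Put $T=\operatorname{diag}(\|x_i\|)$ and replace $L,\Delta,X$ by $TLT,\ T\Delta T,\ T^{-1}X$. The rows of $X$ now have unit length. By Theorem 4 with $C=XX^t$, the matrix $\Delta$ is the MTFA solution for $L$. No other $C$ satisfies the conditions of that theorem. Indeed, any such matrix has the form $X\Psi X^t$ with $x_i^t\Psi x_i=1$ for all $i$, and these equations force $\Psi$ to be the identity.

We show that the rank persists near $L$. The argument is the usual one under nondegeneracy and strict complementarity [cf. Alizadeh, Haeberly & Overton, 1997]. Let $L_k\to L$ in $\mathcal G_r$, and let $\Delta_k,C_k$ be given by Theorem 4. The $C_k$ are bounded. So are the $\Delta_k$, because their traces are nonpositive and $L_k+\Delta_k$ has a nonnegative diagonal. Every limit point of $(\Delta_k,C_k)$ satisfies the conditions of Theorem 4 for $L$, and hence equals $(\Delta,C)$. For large $k$ we thus have

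$$\operatorname{rank}(L_k+\Delta_k)\ge n-c,\qquad\operatorname{rank}C_k\ge c.$$

Since $(L_k+\Delta_k)C_k=0$, both are equalities. The MTFA solution therefore has rank $s$ throughout a neighborhood of $L$.

Finally let $s=r$, and put $m=n-r$. If $m(m+1)/2<n$, then $r>\varphi(n)$ and $r>m(m-1)/2\ge m-1$. So $r$ belongs to the range already treated. Otherwise choose an $n\times m$ matrix $V$ of rank $m$ with unit rows $v_i^t$ such that the $v_iv_i^t$ are linearly independent. A generic matrix with normalized rows will do. For every $\tilde V$ near $V$, the equations $\tilde v_i^t\Psi\tilde v_i=1$ have a symmetric solution $\Psi$ near the identity, and this solution is positive definite. Theorem 4 with $C=\tilde V\Psi\tilde V^t$ shows that $\Delta=0$ is optimal whenever the columns of $\tilde V$ span $N(L)$. These matrices $L$ fill an open subset of $\mathcal G_r$. □

In particular, let $U$ satisfy (b) and let $r<\max\{n-r,\varphi(n)\}$. Then, for almost every $L\in\mathcal G(U)$, the MTFA and MRFA solutions coincide as soon as the MTFA solution has rank less than this maximum.

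## Approximate Solutions

In applications $\Sigma$ is known only up to an error. We now show that, for almost every $L\in\mathcal G_r$, the conclusion of Theorem 3(ii) holds up to an error of the same order. One further dimension count is needed.

*Lemma 3.* Let $r\le s<\varphi(n)$ and $c=n-s$. Almost every $U$ has the following property. If $I,J$ are disjoint, $|I|\le s-r$ and $|I\cup J|>n-r$, then for all nonzero numbers $\theta_i$, $i\in J$, the bilinear form

$$\sum_{i\in J}\theta_iu_iv_i,\qquad u,v\in U_{I\cup J}, \tag{15}$$

has nullity less than $c$.

*Proof.* Fix $I$ and $J$. Fewer than $r$ rows of $\Lambda$ lie outside $I\cup J$. Fix these rows, which may be assumed independent. Let the columns of $B$ be a basis of their common null space, whose dimension is $h=|I\cup J|+r-n$. Let $P$ be the matrix formed by the rows of $\Lambda B$ in $J$. The form (15) has matrix $P^t\Theta P$, where $\Theta$ is now of order $|J|$.

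As the rows of $\Lambda$ in $J$ vary, $P$ depends on them linearly and ranges over all $|J|\times h$ matrices. Since $|J|\ge h+c$, almost every $P$ has full column rank. At such a $P$ the map $(P,\theta)\mapsto P^t\Theta P$ is a submersion. Indeed, for any $A\in\mathcal S_h$, its derivative with respect to $P$ in the direction $\frac12\Theta^{-1}P(P^tP)^{-1}A$ equals $A$.

The pairs $(P,\theta)$ of this kind giving nullity at least $c$ therefore form a set of codimension at least $c(c+1)/2$. Its projection on $P$ has codimension at least $c(c+1)/2-|J|>0$. Fubini's theorem completes the proof. □

*Theorem 6* (*stability*). Let $r\le s<\max\{n-r,\varphi(n)\}$. For almost every $L\in\mathcal G_r$, and for every $L\in\mathcal G_r$ satisfying (b) if $s<n-r$, there is a constant $K=K(L,D^*,s)$ with the following property. Let $G$ be Gramian of rank at most $s$, let $D$ be diagonal and Gramian, and let $\varepsilon$ be the spectral norm of $G+D-\Sigma$. Then

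(i) $|d_i-d_i^*|\le K\varepsilon$ for all but at most $s-r$ indices $i$;

(ii) $d_i\le d_i^*+K\varepsilon$ for all $i$.

*Proof.* Put $c=n-s$. By Theorem 3 and Lemma 3 we may assume that (b) holds, that $L$ has no rival of rank at most $s$, and that $U$ has the property in Lemma 3. When $s<n-r$, the last two statements hold for every $L$ satisfying (b), because then $c>r$.

We have $\|L+\Delta-G\|=\varepsilon$ and $0\le d_i\le\sigma_{ii}+\varepsilon$. Let $\eta$ be the $(s-r+1)$th largest of the numbers $|\delta_i|$. If (i) fails for every $K$, there is a sequence of pairs $(G,D)$ with $\eta>0$ and $\varepsilon/\eta\to0$. The bound on $d_i$ shows that $\varepsilon\to0$ and that $\Delta$ stays bounded. We pass to subsequences as needed and omit the index of the sequence.

Suppose first that $\eta$ has a positive limit. Then $\Delta$ tends to a solution of rank at most $s$ with more than $s-r$ nonzero entries. This solution is not a rival, so (11) and (12) give it rank greater than $s$, a contradiction. Hence $\eta\to0$.

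Let $I$ be the set of indices with $|\delta_i|/\eta\to\infty$. For $i\notin I$ let $\delta_i/\eta\to\gamma_i$, and put $\gamma_i=0$ for $i\in I$. Let $\Gamma=\operatorname{diag}(\gamma_i)$ and $J=\{i:\gamma_i\ne0\}$. By the definition of $\eta$,

$$|I|\le s-r<|I\cup J|. \tag{16}$$

Let $Q$ consist of the columns of $\Lambda$ followed by the unit vectors with indices in $I$. By (12), $Q$ has full column rank. Let $\Delta_I$ be obtained from $\Delta$ by setting the entries outside $I$ to zero. Then

$$L+\Delta_I=QAQ^t,$$

where $A$ is block diagonal, with blocks $\Phi$ and $\operatorname{diag}(\delta_i:i\in I)$. In particular $\eta\|A^{-1}\|\to0$.

Choose an $n\times c$ matrix $X$ with orthonormal columns in $N(G)$, and let $X\to X_0$. We have

$$QAQ^tX+(\Delta-\Delta_I)X=o(\eta). \tag{17}$$

The second term is $O(\eta)$, so $Q^tX_0=0$. Thus the column space $\mathcal X$ of $X_0$, which has dimension $c$, is orthogonal to $U+R^I$. Now multiply (17) on the left by $y^t/\eta$, where $y\in N(Q^t)$. In the limit $y^t\Gamma X_0=0$, and therefore $\Gamma\mathcal X\subset U+R^I$.

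For $x\in\mathcal X$ let $u(x)$ be the component in $U$ of $\Gamma x$ in the direct sum $U+R^I$. Then $u$ is linear, $u(x)\in U_{I\cup J}$, and $u(x)_i=\gamma_ix_i$ for $i\in J$. If $u(x)=0$, then $x$ is orthogonal to $U+R^{I\cup J}$. There are two cases.

If $|I\cup J|\le n-r$, then $U_{I\cup J}=0$ by (12), and so $u=0$. It follows that $c\le n-r-|I\cup J|$, which contradicts (16).

If $|I\cup J|>n-r$, then $U+R^{I\cup J}=R^n$, and so $u$ is injective. For $x\in\mathcal X$ and $v\in U_{I\cup J}$,

$$0=x^tv=\sum_{i\in J}\gamma_i^{-1}u(x)_iv_i.$$

The form (15) with $\theta_i=1/\gamma_i$ thus has nullity at least $c$, contrary to the property in Lemma 3. This proves (i).

To prove (ii), let $I$ now denote the set of exceptional indices in (i), and let $i\in I$. Since $|I|<n-r$, we have $U_I=0$. There is therefore a vector $x$ orthogonal to $U$ with $x_i=1$ and $x_j=0$ for the other $j\in I$. Fix one such vector for each pair $(I,i)$. Then

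$$-\varepsilon\|x\|^2\le x^t(L+\Delta)x\le\delta_i+K\varepsilon\|x\|^2.$$

There are finitely many pairs $(I,i)$, so (ii) follows after $K$ is increased. □

*Remark 5.* Suppose that $D^*$ is Gramian and that $(G,D)$ is a best fit, in a fixed norm, to a sample covariance matrix $\hat\Sigma$ among the pairs allowed in Theorem 6. Then $\varepsilon$ is at most a constant times $\|\hat\Sigma-\Sigma\|$. Under the hypotheses of the theorem, fitting $s-r$ superfluous factors can therefore spoil at most $s-r$ unique variances, and only by underestimating them. All other errors are of the order of the sampling error.

## Conclusion

Della Riccia and Shapiro [1982] gave a sufficient condition for a solution of low rank to satisfy $d\le d^*$. Theorem 2 replaces it by an exact formula, valid for every factor space, for the dimension of the set on which this conclusion fails. The condition of Tumura and Sato describes when that set is empty, and the theorem of Bekker and ten Berge is one case in which it has measure zero. Under (b), and for almost every factor covariance matrix, the conclusion extends to all ranks below the larger of $n-r$ and the Ledermann bound. Under the same assumptions, an MTFA solution other than $D^*$ has at least that rank.

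Our sharpness statements exhibit open sets of matrices with rivals. They do not assert that every $L$ has a rival at the threshold. We have also given neither an efficient method for computing $s_1(U)$ for an arbitrary factor space nor an explicit value for the constant in Theorem 6.
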